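# Near-Minimax Lipschitz Regression on Wasserstein Space by Greedy Fréchet Oblique Forests with Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive convergence rates for greedy Fréchet oblique forests with infinite-dimensional predictors. Each tree draws $J$ Alexandrov scores, searches Gaussian combinations of them at every node, and grows to a minimum leaf size. Splits need not be balanced or honest, and nothing is assumed about their gains. We assume a compact response space with squared distance of negative type, and quadratic growth of the conditional Fréchet criterion.

With polynomially many candidates in $J$, a budget of $\exp\{O(J\log^2J)\}$ leaves lets such a tree fit any bounded data as well as a Lipschitz function of the scores, up to an expected error polynomially small in $J$. When the predictors are probability laws on $[0,1]^p$ and the embedded conditional mean is Lipschitz, suitable tuning then gives risk $O\{(\log n)^{-2/p}(\log\log n)^{6/p}\}$ under every predictor distribution. For connected response spaces, no estimator improves on $(\log n)^{-2/p}$. Scores along training observations give the rate $(\log\log n)^3/\log n$ for sums of Lipschitz ridge functions on a Hilbert ball, with no dimension or entropy condition.

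## 1 Introduction

Distributions and curves are common object-valued predictors, and both are infinite-dimensional. For a predictor $X$ in a geodesic space $\mathcal M_X$ and a response $Y$ in a metric space $\mathcal M_Y$, Fréchet regression estimates
$$
f^\star(x)=\operatorname*{argmin}_{\omega\in\mathcal M_Y}M(x,\omega),\qquad M(x,\omega)=\mathbb E\{d_Y^2(Y,\omega)\mid X=x\}.
$$
Chen, Qiu and Yu (2026) introduced Fréchet oblique forests for this problem. Their trees threshold an Alexandrov score $h_\mu(x,\beta)$ and select, from finitely many directions, the split that most reduces pairwise response dispersion.

Their theory assumes that the selected split attains, in expectation, a fixed fraction of the best gain over all directions. Their rates also need bounds on the node sizes and local variations of the fitted tree. These properties are not verified for the algorithm. Finally, the split class must have finite bracketing numbers. This fails whenever the splits shatter every sample, as they do for distributions with linearly independent quantile functions and a uniform anchor. We ask what rate the greedy algorithm attains on a full infinite-dimensional predictor space without these assumptions.

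Euclidean theory leaves this question open. Cattaneo, Chandak and Klusowski (2024) bound the excess training error at depth $K$ by a multiple of $V^2/K$, where $V$ is the variation of a ridge expansion. They too require a nearly optimal split. Zhan, Liu and Xia (2022) prove consistency in fixed dimension under exact optimization. Other rates rely on sufficient impurity decrease (Chi et al., 2022), on honesty and balance (Wager and Athey, 2018), or on splits that ignore the response (Kpotufe, 2009; O'Reilly and Tran, 2021). Balance cannot be presumed for greedy splits, which often remove very few observations (Breiman et al., 1984; Xu, Cai and Tan, 2026).

In infinite dimensions the optimal rates are typically logarithmic (Mas, 2012). Their exponent reflects how many features a partition with at most $n$ cells can resolve, which is about $\log n$. A greedy tree must therefore resolve $J$ features with $\exp(J^{1+o(1)})$ leaves. Ridge approximations of a general Lipschitz function have variation exponential in $J$, so the bound $V^2/K$ only guarantees a doubly exponential number of leaves.

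We obtain three results.

1. For trees that search Gaussian combinations of $J$ bounded features, we prove an oracle inequality over Lipschitz functions. The leaf budget is optimal up to a factor of order $\log(2J)$ in its exponent.
2. For Lipschitz regression on the laws on $[0,1]^p$, we deduce the minimax rate up to a power of $\log\log n$, for every $p$. One fixed anchor suffices, although its logarithm map is not Lipschitz for $p\ge2$ (Mérigot, Delalande and Chazal, 2020).
3. For Lipschitz ridge sums on a Hilbert ball, random combinations of training directions nearly recover the $1/\log n$ order of Cattaneo, Chandak and Klusowski (2024), with no optimization oracle and no dependence on dimension.

All three results assume negative type, and the risk bounds assume quadratic growth. Chen, Qiu and Yu (2026) use both conditions in their rate theorem. We specify the direction generator, which they leave open, and we stop by leaf size alone. Our constants are large, so the rates are asymptotic statements.

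## 2 Methodology

### 2.1 Scores and candidate directions

Fix a deterministic anchor $\mu$. The Alexandrov score is
$$
h_\mu(x,\beta)=d_X(\mu,x)\,d_X(\mu,\beta)\cos\angle_\mu(x,\beta).
$$
Each tree uses a measurable feature map $z:\mathcal M_X\to\mathbb R^J$, drawn independently of the observations on which the tree is grown. The oracle inequalities hold for every such map.

For the rates, suppose that $h_\mu(x,\beta)=\langle\Phi(x),\Phi(\beta)\rangle$ for a map $\Phi$ into a separable Hilbert space $\mathbb H$. We consider two generators.

*Gaussian generator.* Let $\mathbb U\subseteq\mathbb H$ be a finite-dimensional subspace whose elements are nonnegative multiples of vectors $\Phi(\beta)$. Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_J$ in $\mathbb U$, and put
$$
z(x)=J^{-1/2}\big(\langle\Phi(x),\zeta_l\rangle\big)_{l\le J}.
$$
Every split $\{\theta^\top z(x)\le c\}$ is then an Alexandrov split with a single direction $\beta\in\mathcal M_X$.

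*Sample generator.* Take $J$ training predictors $X'_1,\dots,X'_J$ from outside the tree's subsample, and put $z(x)=(h_\mu(x,X'_l))_{l\le J}$.

### 2.2 Greedy trees and forests

We observe independent copies $(X_i,Y_i)$, $i\le n$. Each tree uses $N$ of them, selected without replacement and independently of the data. A node $t$ has index set $\mathcal I_t$, size $n_t$ and weight $w_t=n_t/N$. The dispersion and gain of Chen, Qiu and Yu (2026) are
$$
\widehat V_t=\frac1{n_t(n_t-1)}\sum_{i<l,\ i,l\in\mathcal I_t}d_Y^2(Y_i,Y_l),\qquad
\Delta_t=\widehat V_t-\frac{n_{t_L}}{n_t}\widehat V_{t_L}-\frac{n_{t_R}}{n_t}\widehat V_{t_R},
$$
with $\widehat V_t=0$ for a singleton.

**Algorithm 1** (Split at a node, with $Q$ candidates and minimum leaf size $k$).

1. Draw $Q$ fresh independent vectors $\theta\sim N(0,I_J)$.
2. For each, list the midpoints between consecutive distinct values of $\theta^\top z(X_i)$, $i\in\mathcal I_t$. A midpoint is admissible if each side contains at least $k$ observations.
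3. If no midpoint is admissible, make $t$ a leaf. Otherwise use the admissible split with the largest $\Delta_t$, breaking ties in a fixed order.

The algorithm is applied recursively, with no depth limit or minimum gain. The forest averages the uniform leaf weights of any number $B_n\ge1$ of trees to obtain weights $\bar\alpha_i(x)$. It predicts a measurable minimizer $\widehat f_n(x)$ of $\sum_i\bar\alpha_i(x)d_Y^2(Y_i,\omega)$.

## 3 Theoretical properties

The risk is
$$
\mathcal R(\widehat f_n)=\mathbb E\int d_Y^2\{\widehat f_n(x),f^\star(x)\}\,dP_X(x),
$$
where the expectation covers the data and all randomization. We write $\|\cdot\|_P$ for the $L^2(P_X)$ norm.

### 3.1 Oracle inequalities

**Assumption A1** (Negative type). The space $\mathcal M_Y$ is compact, is scaled to have diameter one, and has an isometric embedding $\Psi$ into a Hilbert space $\mathbb Y$.

We place the origin in $\Psi(\mathcal M_Y)$ and write $y_i=\Psi(Y_i)$ and $m^\star(x)=\mathbb E\{\Psi(Y)\mid X=x\}$.

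**Assumption A2** (Quadratic growth). For some $c_0\in(0,1]$, almost every $x$ and every $\omega$,
$$
M(x,\omega)-M\{x,f^\star(x)\}\ge c_0\,d_Y^2\{\omega,f^\star(x)\}.
$$

If $\Psi(\mathcal M_Y)$ is convex, then A2 holds with $c_0=1$, and $m^\star=\Psi\circ f^\star$. This covers bounded real responses, laws on an interval under $W_2$, and Log–Cholesky balls.

Let $\mathcal L_R$ be the class of $R$-Lipschitz maps from $\mathbb R^J$ into the unit ball of $\mathbb Y$. Write $\bar y_t$ for the mean of the $y_i$ in node $t$, and $\ell(i)$ for the leaf containing observation $i$. The first theorem concerns deterministic data.

**Theorem 1** (Training error). *There is an absolute constant $C$ with the following property. Suppose that A1 holds and that*
$$
R\ge\max(2,J,Q),\qquad N/k\ge R^{\,CJ\log(2J)}. \tag{1}
$$
*For all features $z_1,\dots,z_N\in[0,1]^J$, all responses and every $g\in\mathcal L_R$, the tree grown by Algorithm 1 satisfies*
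$$
\mathbb E\,\frac1N\sum_{i=1}^N\|y_i-\bar y_{\ell(i)}\|^2\le\frac1N\sum_{i=1}^N\|y_i-g(z_i)\|^2+\frac1R .
$$

The tree has at most $N/k$ leaves. If $y_i=z_i/\sqrt J$ on a sufficiently fine grid, a volume comparison shows that every partition into $L$ cells has error at least $cL^{-2/J}$. Thus even an optimal partition needs $(cR)^{J/2}$ cells.

The proof balances two estimates. If a node is essentially $j$-dimensional and still has excess error, its expected gain is at least $R^{-O(j)}$. This limits how many candidates a typical observation meets in such nodes. A thin end cut that retains more than half of the $j$ dimensions has a much smaller probability, so it is rarely met. The remaining cuts either halve the dimension of one child or are controlled by a volume count.

**Theorem 2** (Prediction risk). *Suppose that A1, A2 and (1) hold, with a sufficiently large absolute constant $C$. For every law of $(X,Y)$ and every feature generator,*
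$$
\mathcal R(\widehat f_n)\le\frac4{c_0^2}\Big[\mathbb E\inf_{g\in\mathcal L_R}\|m^\star-g\circ z\|_P^2+\frac1R+C\sqrt{\frac{J\log(eN)}k}+N\Pr\{\|z(X)\|>R\}\Big].
$$

In the remaining results we fix $A\ge1$ and use
$$
J=\left\lceil\frac{\log N}{(\log\log N)^3}\right\rceil,\qquad k=\lceil\sqrt N\rceil,\qquad1\le Q\le(\log N)^A. \tag{2}
$$

### 3.2 Near-minimax convergence rates

**Assumption A3** (Hilbert score). There is a measurable map $\Phi:\mathcal M_X\to\mathbb H$ such that $h_\mu(x,\beta)=\langle\Phi(x),\Phi(\beta)\rangle$.

**Assumption A4** (Predictor set). On a set $\mathcal K\subseteq\mathcal M_X$ we have $d_X(x,x')\le\|\Phi(x)-\Phi(x')\|$. For some $a,C_H>0$ and every $\varepsilon\le1$, the set $\Phi(\mathcal K)$ is covered by at most $\exp(C_H\varepsilon^{-a})$ balls of radius $\varepsilon$.

Assumption A4 restricts the predictor set and places no condition on the split class. Fix $\Lambda>0$. Let $\mathcal P$ consist of all laws that satisfy A2, have $X\in\mathcal K$ almost surely, and have $m^\star$ $\Lambda$-Lipschitz for $d_X$ on a set of full probability.

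**Theorem 3** (Lipschitz regression). *Suppose that A1, A3 and A4 hold.*

*(i) Use (2) with $N=n$, and the Gaussian generator with subspaces $\mathbb U=\mathbb U_n$ such that $\sup_{x\in\mathcal K}\operatorname{dist}\{\Phi(x),\mathbb U_n\}=O(J^{-1/a})$. Then*
$$
\sup_{\mathcal P}\mathcal R(\widehat f_n)=O\{(\log n)^{-2/a}(\log\log n)^{6/a}\}.
$$

*(ii) Suppose that $\mathcal M_Y$ is connected. Suppose also that, for some $c>0$ and all small $\varepsilon$, the set $\mathcal K$ contains at least $\exp(c\varepsilon^{-a})$ points at mutual $d_X$-distance at least $\varepsilon$. Then, for some $c'>0$ and all large $n$, every estimator $\widetilde f_n$ satisfies*
$$
\sup_{\mathcal P}\mathcal R(\widetilde f_n)\ge c'(\log n)^{-2/a}.
$$

Both parts apply to Sobolev balls of curves of smoothness $s$ in $L^2[0,1]$, with $a=1/s$.

Our main example is $\mathcal M_X=\mathcal W_2(\mathbb R^p)$ with $\mu$ uniform on $[0,1]^p$. Let $T_x$ be the optimal transport map from $\mu$ to $x$. The tangent cone at $\mu$ is the closure of the gradient fields in $L^2(\mu)$, and A3 holds with $\Phi(x)=T_x-\mathrm{id}$ (Ambrosio, Gigli and Savaré, 2008, Sections 8.5 and 12.4).

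**Corollary 1** (Wasserstein predictors). *Suppose that A1 holds, and let $\mathcal K$ be the set of all probability laws on $[0,1]^p$. Use (2) with $N=n$ and the Gaussian generator. Let $\mathbb U_n$ consist of the gradients of polynomials up to a sufficiently large degree, depending only on $n$ and $p$. Then*
$$
\sup_{\mathcal P}\mathcal R(\widehat f_n)=O\{(\log n)^{-2/p}(\log\log n)^{6/p}\}.
$$
*If $\mathcal M_Y$ is connected, the minimax risk over $\mathcal P$ is at least of order $(\log n)^{-2/p}$.*

We do not know whether the power of $\log\log n$ can be removed for this algorithm.

### 3.3 A dimension-free rate for ridge functions

Let $\mathcal G$ consist of the finite sums
$$
g(x)=\sum_s u_s\{\langle\Phi(x),b_s\rangle\},
$$
where $\|b_s\|\le1$ and each $u_s:\mathbb R\to\mathbb Y$ is Lipschitz. Let $V(g)$ be the infimum of $\sum_s\operatorname{Lip}(u_s)$ over such representations.

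**Theorem 4** (Training directions). *Suppose that A1–A3 hold and that $\|\Phi(X)\|\le1$ almost surely. Use the sample generator and (2), with $N\le n-J$. Once $N$ exceeds a constant depending only on $A$,*
$$
\mathcal R(\widehat f_n)\le\frac8{c_0^2}\inf_{g\in\mathcal G}\left[\|m^\star-g\|_P^2+\{V(g)^2+1\}\frac{(\log\log N)^3}{\log N}\right].
$$

The bound is uniform over all laws on the Hilbert unit ball, and the algorithm only sorts $Q$ score vectors per node. The library is smaller than that of Cattaneo, Chandak and Klusowski (2024), who allow profiles of bounded variation.

## Appendix 1

### Gains, thin caps and thick cuts

In Appendices 1 and 2, $R\ge\max(J,Q,R_0)$ for a large absolute constant $R_0$, and $\theta\sim N(0,I_J)$. Searching random linear combinations of features goes back to Breiman (2001). Put
$$
r=R^{-4},\qquad\gamma_j=R^{-12(j+1)}.
$$

For a nonempty set $K\subseteq\mathbb R^J$, let $j(K)$ be the least dimension of an affine subspace within distance $r$ of every point of $K$. This *effective dimension* is monotone under inclusion.

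For a node $t$, let $K_t$ be the convex hull of its features and let $j_t=j(K_t)$. Write $P_t$ for the average over $\mathcal I_t$ and $\varphi_i=y_i-\bar y_t$. Then $\|\varphi_i\|\le1$ and $P_t\varphi=0$. Define
$$
d_t(\theta)=\max_c\big\|P_t[\varphi\,\mathbf 1\{\theta^\top z\le c\}]\big\|.
$$

Bounding a gain through the covariance with a comparison function follows Klusowski and Tian (2024). Here we need a bound for a random direction, with an exponent that involves $j_t$ and not $J$.

**Lemma A1** (Expected gain). *If $g\in\mathcal L_R$ and $P_t\langle\varphi,g(z)\rangle>1/(2R)$, then $j_t\ge1$ and $\mathbb E\,d_t(\theta)^2\ge\gamma_{j_t}$.*

*Proof.* If all features were within $r$ of a point $z_0$, we would have
$$
P_t\langle\varphi,g(z)\rangle=P_t\langle\varphi,g(z)-g(z_0)\rangle\le Rr,
$$
contrary to the hypothesis. Thus $j=j_t\ge1$.

Let $F$ be a $j$-dimensional affine subspace within $r$ of every point of $K_t$. Let $B\subset F$ be the ball of radius $2\sqrt J$ around the projection of one feature of the node. With $\sigma=R^{-3}$, put
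$$
\kappa_b(z)=e^{-\|z-b\|^2/(2\sigma^2)},\qquad\widetilde g(z)=(2\pi\sigma^2)^{-j/2}\int_Bg(b)\kappa_b(z)\,db.
$$
Suppose that $z\in K_t$ has projection $u$ on $F$, and let $\xi$ be standard Gaussian parallel to $F$. Then
$$
\widetilde g(z)=e^{-\|z-u\|^2/(2\sigma^2)}\,\mathbb E[g(u+\sigma\xi)\mathbf 1\{u+\sigma\xi\in B\}].
$$
The point $u$ is within $\sqrt J$ of the centre of $B$, so the indicator vanishes with probability at most $\sigma^2$. Therefore
$$
\|\widetilde g(z)-g(z)\|\le\frac{r^2}{2\sigma^2}+\sigma^2+R(r+\sigma\sqrt J)\le\frac1{4R},
$$
and $P_t\langle\varphi,\widetilde g(z)\rangle>1/(4R)$. Since $\|g\|\le1$ and $\operatorname{vol}_j(B)\le(4\sqrt J)^j$, some $b\in B$ satisfies
$$
\|P_t(\varphi\kappa_b)\|\ge\frac1{4R}\Big(\frac\sigma{2\sqrt J}\Big)^j\ge R^{-4j-2}.
$$

Now $\kappa_b(z)=\mathbb E\cos\{\theta^\top(z-b)/\sigma\}$. The scores $\theta^\top z_i$ lie in an interval of length $\|\theta\|_1$, on which the cosine has variation at most $\|\theta\|_1/\sigma$. Summation by parts and the Cauchy–Schwarz inequality give
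$$
\|P_t(\varphi\kappa_b)\|\le\sigma^{-1}\,\mathbb E\{\|\theta\|_1d_t(\theta)\}\le R^4\{\mathbb E\,d_t(\theta)^2\}^{1/2}.
$$
Hence $\mathbb E\,d_t(\theta)^2\ge R^{-8j-12}\ge\gamma_j$. ∎

For a polytope $K$ and $\delta>0$, define the cap
$$
K(\theta,\delta)=\Big\{z\in K:\theta^\top z\ge\max_{z'\in K}\theta^\top z'-\delta\Big\}.
$$
The next lemma is a quantitative relative of the results of Ewald, Larman and Rogers (1970) on flat boundary pieces. Its change of variables through the logarithmic Laplace transform is borrowed from Klartag (2006).

**Lemma A2** (Thin caps). *For every polytope $K\subseteq[0,1]^J$ and $1\le s\le J$,*
$$
\Pr[\,j\{K(\theta,\delta)\}\ge s\,]\le(51J^3\delta/r^2)^s.
$$

*Proof.* For a set $I$ of $s$ coordinates, let $v_I$ be the $s$-volume of the projection of the cap on $\mathbb R^I$. We first show that
$$
\mathbb E\,v_I^2\le(51\delta)^s. \tag{3}
$$

Condition on $\theta_{I^c}$. Let $U$ be the projection of $K$ on $\mathbb R^I$. We may assume that it has positive volume. For $u\in U$, put
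$$
\psi(u)=\max\{\theta_{I^c}^\top z_{I^c}:z\in K,\ z_I=u\}.
$$
When $\theta_I=w$, the projected cap is the set on which $w^\top u+\psi(u)$ is within $\delta$ of its maximum. Call its volume $v_I(w)$.

Consider the probability density on $U$ proportional to $\exp[\{w^\top u+\psi(u)\}/\delta]$, and let $\Sigma_w$ be its covariance. This density is at most $e/v_I(w)$, so its entropy is at least $\log\{v_I(w)/e\}$. Gaussian laws maximize entropy at a given covariance, and hence
$$
v_I(w)^2\le e^2(2\pi e)^s\det\Sigma_w.
$$

The mean of this density is a smooth function of $w$ with values in $U$. Its Jacobian is the positive definite matrix $\Sigma_w/\delta$, so it is injective on $\mathbb R^I$. Changing variables gives
$$
\int\det\Sigma_w\,dw\le\delta^s\operatorname{vol}(U)\le\delta^s.
$$
The density of $\theta_I$ is at most $(2\pi)^{-s/2}$. Thus $\mathbb E\,v_I^2\le e^2(e\sqrt{2\pi}\,\delta)^s$, which proves (3).

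If the cap has effective dimension at least $s$, we can successively choose $s+1$ of its points, each farther than $r$ from the affine hull of its predecessors. Their simplex has $s$-volume at least $r^s/s!\ge(r/J)^s$. By the Cauchy–Binet formula,
$$
\sum_{|I|=s}v_I^2\ge(r/J)^{2s}.
$$
There are at most $J^s$ sets $I$, so (3) and Markov's inequality complete the proof. ∎

**Lemma A3** (Thick cuts). *For $\tau>0$, put $W(K)=\tau^{-J}\operatorname{vol}(K+[0,\tau]^J)$. Let the hyperplane $\theta^\top z=c$ cut a polytope $K$ into closed parts $K_+$ and $K_-$. Suppose that $c$ is at least $\delta$ from both ends of the range of $\theta^\top z$ on $K$, and that $4J\|\theta\|_1\tau<\delta$. Then*
$$
W(K_+)^2+W(K_-)^2\le W(K)^2.
$$

*Proof.* Put $S=K_+\cap K_-$ and $H=[0,\tau]^J$. The sets $K_++H$ and $K_-+H$ have union $K+H$. By convexity their intersection is $S+H$. Hence
$$
W(K)=W(K_+)+W(K_-)-W(S).
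$$

Let $b$ maximize $\theta^\top z$ on $K$, and label the parts so that $b\in K_+$. For $\lambda\in\{0,1/(4J),1/(2J)\}$, the set $(1-\lambda)S+\lambda b+H$ lies in $K_++H$. Its volume is at least $(1-\lambda)^J\operatorname{vol}(S+H)$.

These three sets are disjoint, because their score ranges have length $\|\theta\|_1\tau$ and are shifted from one another by at least $\delta/(4J)$. Therefore
$$
W(K_+)\ge(1+\tfrac34+\tfrac12)W(S)\ge2W(S).
$$
The same holds for $K_-$. It follows that
$$
W(K)^2-W(K_+)^2-W(K_-)^2=2W(K_+)W(K_-)-2W(S)\{W(K_+)+W(K_-)\}+W(S)^2\ge0.\qquad∎
$$

## Appendix 2

### Proof of Theorem 1

It suffices to prove the bound with $6/R$ in place of $1/R$ when $R\ge R_0$. The stated form follows on replacing $R$ by a fixed power of itself and increasing $C$. Put
$$
\delta=R^{-44},\qquad\tau=R^{-49},\qquad D=\lceil R/\gamma_J\rceil,\qquad n_0=6k/\gamma_J.
$$
The excess error of a node is
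$$
e_t=P_t\|y-\bar y_t\|^2-P_t\|y-g(z)\|^2.
$$
We have $e_t\le1$, and expanding the second square gives $e_t\le2P_t\langle\varphi,g(z)\rangle$. Thus Lemma A1 applies whenever $e_t>1/R$.

*Step 1: large nodes with excess error make progress.* Suppose that $e_t>1/R$ and $n_t\ge n_0$.

The node is almost surely split. Indeed, distinct features almost surely have distinct scores. If a candidate has no admissible threshold, its $k$th smallest and $k$th largest scores coincide. All but at most $2k$ features then equal one point $z_0$, and
$$
P_t\langle\varphi,g(z)\rangle=P_t\langle\varphi,g(z)-g(z_0)\rangle\le4k/n_t<1/(2R),
$$
a contradiction.

For a split with child proportions $p_L$ and $p_R$, the least-squares gain is
$$
\Delta^{\rm LS}_t=\frac{\|P_t(\varphi\mathbf 1_{t_L})\|^2}{p_Lp_R}.
$$
Since $P_t\|\varphi\|^2=(1-1/n_t)\widehat V_t$ and $0\le\widehat V_t\le1/2$ in every node,
$$
|\Delta_t-\Delta_t^{\rm LS}|=\frac{|\widehat V_t-\widehat V_{t_L}-\widehat V_{t_R}|}{n_t}\le\frac1{n_t}.
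$$

Let $G_t\ge0$ be the least-squares gain of the selected split, and let $\theta$ be the first candidate. If $d_t(\theta)$ is attained at an admissible threshold, then $G_t\ge d_t(\theta)^2-2/n_t$. Otherwise $d_t(\theta)\le k/n_t$. In both cases $G_t\ge d_t(\theta)^2-3k/n_t$. Conditional on the candidates at the ancestors of $t$, Lemma A1 now gives
$$
\mathbb E\,G_t\ge\gamma_{j_t}/2. \tag{4}
$$

*Step 2: exceptional candidates are rare.* Call such a node *exceptional* if one of its candidates $\theta$ has either of the following properties:

- $\|\theta\|_1>R^3$;
- one of the caps $K_t(\pm\theta,\delta)$ has effective dimension greater than $j_t/2$.

Apply Lemma A2 with $s=\lfloor j_t/2\rfloor+1\ge(j_t+1)/2$. Since $51J^3\delta/r^2\le R^{-32}$, the conditional probability of being exceptional is at most
$$
2QJe^{-R^4/2}+2QR^{-16(j_t+1)}\le\gamma_{j_t}/R. \tag{5}
$$

*Step 3: a pruned tree.* Declare the root *reached*. A reached node is *active* if $e_t>1/R$, $n_t\ge n_0$ and its depth is less than $D$. The children of an active node are reached unless that node is exceptional. Whether a node is active is determined before its own candidates are drawn.

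Let $\mathcal S$ consist of the reached nodes that are inactive or exceptional. These nodes partition the sample. The fitted tree refines this partition, so its excess training error over $g$ is at most $\sum_{t\in\mathcal S}w_te_t$.

The sum of $w_tG_t$ over all split nodes is at most the variance at the root, which is at most one. By (4),
$$
\mathbb E\sum_{t\ \rm active}w_t\gamma_{j_t}\le2. \tag{6}
$$
This controls three of the four kinds of nodes in $\mathcal S$.

- Nodes with $e_t\le1/R$ contribute at most $1/R$.
- Exceptional nodes have expected total weight at most $2/R$, by (5) and (6).
- Each reached node at depth $D$ has $D$ active ancestors. By (6), these nodes have expected total weight at most $2/(D\gamma_J)\le2/R$.

Each remaining node of $\mathcal S$ has fewer than $n_0$ observations. If there are $L_a$ active nodes, the remaining nodes have total weight at most $(1+2L_a)n_0/N$.

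*Step 4: counting active nodes.* Consider an active node that is not exceptional. If its threshold is less than $\delta$ from an end of its score range, mark the edge to the child at one such end. That child's hull lies in a cap, so its effective dimension is at most $j_t/2$. If no edge is marked, Lemma A3 applies, because $4J\|\theta\|_1\tau\le4R^{-45}<\delta$.

Effective dimension never increases along a path, and it is at least one at active nodes. A path of active nodes therefore contains at most $\log_2J$ marked edges.

Delete the marked edges from the tree of active nodes. Within a component, Lemma A3 applies at each node with two children, and $W(K_t)$ cannot increase at a node with one child. Also,
$$
1\le W(K_t)^2\le(1+1/\tau)^{2J}\le R^{100J}.
$$
Each component thus has at most $R^{100J}$ terminal nodes, and at most $DR^{100J}\le R^{126J}$ nodes in all.

Each node starts at most one further component through a marked edge. Consequently,
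$$
L_a\le2R^{126J(1+\log_2J)}.
$$
For a sufficiently large absolute $C$, condition (1) gives $(1+2L_a)n_0/N\le1/R$. The four contributions sum to at most $6/R$. ∎

## Appendix 3

### Proof of Theorem 2

Condition on one tree's subsample indices and feature map. Let $\widehat m(x)$ be the mean of the $y_i$ in the leaf containing $x$.

If every sampled feature has norm at most $R$, a translation and a division by $2R$ move the features into $[0,1]^J$. This leaves the tree unchanged and turns $g\in\mathcal L_R$ into a $2R^2$-Lipschitz map. Apply Theorem 1 with $2R^2$ in place of $R$, and bound the training error by one otherwise. For every $g\in\mathcal L_R$, the expected training error of $\widehat m$ is at most
$$
\mathbb E\|\Psi(Y)-g\{z(X)\}\|^2+1/R+N\Pr\{\|z(X)\|>R\}. \tag{7}
$$

The tree has at most $L=N/k$ leaves, and its leaf values $v_t$ lie in the unit ball. Let $\epsilon_i$ be independent random signs. For a fixed partition,
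$$
\sup_{\|v_t\|\le1}\sum_t\sum_{i\in\mathcal I_t}\epsilon_i\big(\|v_t\|^2-2\langle y_i,v_t\rangle\big)
\le\sum_t\Big(\Big|\sum_{i\in\mathcal I_t}\epsilon_i\Big|+2\Big\|\sum_{i\in\mathcal I_t}\epsilon_iy_i\Big\|\Big).
$$
The right side has mean at most $3\sqrt{LN}$ and changes by at most $6$ when one sign changes.

By Sauer's lemma, halfspace trees in $\mathbb R^J$ with at most $L$ leaves induce at most $\{4(N+1)^{J+1}\}^L$ partitions of the sample. We now apply symmetrization, the bounded-differences inequality and the maximal inequality for sub-Gaussian variables. They show that the expected population error of $\widehat m$ exceeds its expected training error by at most $C\{J\log(eN)/k\}^{1/2}$.

Combine this with (7), subtract $\mathbb E\|\Psi(Y)-m^\star(X)\|^2$, optimize over $g$ and average over $z$. This bounds $\mathbb E\|\widehat m-m^\star\|_P^2$ by the bracket in the theorem. By convexity the same bound holds for the forest mean $\widehat m_n(x)=\sum_i\bar\alpha_i(x)y_i$.

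Up to terms free of $\omega$, the population criterion is $\|m^\star(x)-\Psi(\omega)\|^2$ and the forest criterion is $\|\widehat m_n(x)-\Psi(\omega)\|^2$. Since $\widehat f_n$ minimizes the latter, A2 gives
$$
c_0\,d_Y^2(\widehat f_n,f^\star)\le2\langle\widehat m_n-m^\star,\Psi(\widehat f_n)-\Psi(f^\star)\rangle\le2\|\widehat m_n-m^\star\|\,d_Y(\widehat f_n,f^\star).
$$
Thus $d_Y(\widehat f_n,f^\star)\le2\|\widehat m_n-m^\star\|/c_0$ almost everywhere. ∎

### Proof of Theorem 3

(i) Take $R=(\log N)^{A'}$ with a fixed $A'\ge\max(A,2/a)$. Under (2),
$$
J\log(2J)\log R=o(\log N),
$$
so (1) holds for large $N$.

Write $z(x)=G\Phi(x)$, and let $\Pi$ be the projection on $\mathbb U_n$. For fixed $v\in\mathbb H$, the variable $\|Gv\|^2$ has the law of $\|\Pi v\|^2\chi_J^2/J$. Since $\Phi(\mathcal K)$ is bounded, the last three terms in Theorem 2 are $O(J^{-2/a})$. We bound the first term by the projection-and-extension argument of Johnson and Lindenstrauss (1984).

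Let $\mathcal K'\subseteq\mathcal K$ be a set of full probability on which $m^\star$ is $\Lambda$-Lipschitz. Choose $\eta$ of order $J^{-1/a}$ so that:

- $\Phi(\mathcal K)$ is within $\eta$ of $\mathbb U_n$;
- at most $e^J$ points $x_s\in\mathcal K'$ give an $\eta$-net of $\Phi(\mathcal K')$.

The Chernoff bound gives $\Pr(\chi_J^2\le e^{-8}J)\le e^{-7J/2}$. With probability at least $1-e^{-J}$, all pairs of net points therefore satisfy
$$
\|m^\star(x_s)-m^\star(x_{s'})\|\le\Lambda\|\Phi(x_s)-\Phi(x_{s'})\|\le\Lambda\{2\eta+e^4\|z(x_s)-z(x_{s'})\|\}. \tag{8}
$$

On this event, choose a maximal $\eta$-separated subset of the points $z(x_s)$. By (8), the map $z(x_s)\mapsto m^\star(x_s)$ is $57\Lambda$-Lipschitz on that subset. Kirszbraun's theorem extends it to $\mathbb R^J$ with the same constant. Projecting on the unit ball gives a map $g$, which belongs to $\mathcal L_R$ for large $N$.

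For $x\in\mathcal K'$ with nearest net point $x_s$, maximality and (8) give
$$
\|m^\star(x)-g\{z(x)\}\|\le115\Lambda\eta+57\Lambda\|z(x)-z(x_s)\|.
$$
Moreover, $\mathbb E\|z(x)-z(x_s)\|^2\le\eta^2$. When (8) fails, take $g=0$. The approximation term is then $O(\Lambda^2\eta^2+e^{-J})=O(J^{-2/a})$, uniformly over $\mathcal P$.

(ii) This is the standard packing argument. Choose $2n$ points of $\mathcal K$ separated by $\varepsilon=\{c/\log(2n)\}^{1/a}$, and let $X$ be uniform on them. By connectedness, for large $n$ there are responses $\omega_0,\omega_1$ at distance $\Lambda\varepsilon$.

Assign one of these responses independently and uniformly to each point, and let $Y$ be the response assigned to $X$. Every resulting law belongs to $\mathcal P$. With probability at least $1/2$, the test point is absent from the sample. Any prediction then has conditional mean squared error at least $(\Lambda\varepsilon)^2/4$. The minimax risk is therefore at least $(\Lambda\varepsilon)^2/8$. ∎

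### Proof of Corollary 1

*Assumption A4.* The maps $T_x$ and $T_{x'}$ couple $x$ and $x'$, so $W_2(x,x')\le\|\Phi(x)-\Phi(x')\|$.

By Brenier (1991), a transport map from $\mu$ is optimal exactly when it is the gradient of a convex function. For $x\in\mathcal K$, write $T_x=\nabla\phi_x$ with $\phi_x(0)=0$. The partial derivatives of $\phi_x$ lie in $[0,1]$. Bronshtein (1976) showed that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^p$ have sup-norm entropy $O(\rho^{-p/2})$ at radius $\rho$.

We pass to gradients by an inequality of the type used by Chazal, Cohen-Steiner and Mérigot (2010). If $u$ and $v$ are convex on $[0,1]$ with derivatives in $[0,1]$, integration by parts gives
$$
\int_0^1(u'-v')^2=\big[(u-v)(u'-v')\big]_0^1-\int_0^1(u-v)\,d(u'-v')\le4\|u-v\|_\infty.
$$
Applying this along coordinate lines yields
$$
\|\Phi(x)-\Phi(x')\|^2\le4p\,\|\phi_x-\phi_{x'}\|_\infty.
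$$
Thus A4 holds with $a=p$.

*The subspaces.* Polynomials are dense in $H^1((0,1)^p)$, and $\Phi(\mathcal K)$ is totally bounded. Gradients of polynomials of sufficiently high degree therefore approximate $\Phi(\mathcal K)$ uniformly, to any required accuracy.

For a polynomial $\pi$ and small $s>0$, the map $\mathrm{id}+s\nabla\pi$ is the gradient of a convex function on the cube. The image $\beta$ of $\mu$ under this map satisfies $\Phi(\beta)=s\nabla\pi$. Hence $\mathbb U_n$ is a valid subspace for the Gaussian generator.

*Packing.* Divide the cube into $q^p$ equal subcubes. In each, place mass $q^{-p}$ at one of the two points obtained by shifting its centre by $\pm1/(4q)$ in the first coordinate. Distinct sites are at least $1/(2q)$ apart.

The Gilbert–Varshamov bound gives at least $\exp(q^p/8)$ such laws, any two of which differ in at least a quarter of the subcubes. Their mutual $W_2$-distances are at least $1/(4q)$. Both parts of Theorem 3 now apply with $a=p$. ∎

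### Proof of Theorem 4

Take $R=(\log N)^A$. Then (1) holds for large $N$. Since $\|z(X)\|\le\sqrt J\le R$, the last three terms in Theorem 2 sum to at most $2/J$ for large $N$.

We approximate a direction $b$ with $\|b\|\le1$ by the gradient-descent argument of Cesa-Bianchi, Long and Warmuth (1996). Starting from $b^{(0)}=0$, put
$$
\lambda_l=\langle b-b^{(l-1)},\Phi(X'_l)\rangle,\qquad b^{(l)}=b^{(l-1)}+\lambda_l\Phi(X'_l).
$$
Then $\|b-b^{(l)}\|^2\le\|b-b^{(l-1)}\|^2-\lambda_l^2$, so $\sum_l\lambda_l^2\le1$.

Let $\bar b$ be the average of $b^{(0)},\dots,b^{(J-1)}$. We have $\langle\Phi(x),\bar b\rangle=\alpha^\top z(x)$, where $\alpha_l=(1-l/J)\lambda_l$ and $\|\alpha\|\le1$. Since $X'_l$ is independent of $b^{(l-1)}$, Jensen's inequality gives
$$
\mathbb E\langle\Phi(X),b-\bar b\rangle^2\le\frac1J\sum_{l=1}^J\mathbb E\lambda_l^2\le\frac1J .
$$

Now fix a representation of $g\in\mathcal G$ with $\sum_s\operatorname{Lip}(u_s)=V$. If $V>R$, the claimed bound exceeds one and is immediate. Otherwise apply the construction to each $b_s$, obtaining vectors $\alpha_s$, and put
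$$
\widetilde g(z)=\sum_su_s(\alpha_s^\top z).
$$
This map is $V$-Lipschitz, and Minkowski's inequality gives $\mathbb E\|g-\widetilde g\circ z\|_P^2\le V^2/J$.

Projection on the unit ball puts $\widetilde g$ in $\mathcal L_R$ and does not increase its distance from $m^\star$. The approximation term in Theorem 2 is therefore at most $2\|m^\star-g\|_P^2+2V^2/J$. Taking the infimum over $g$ and its representations proves the theorem. ∎
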